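# Tight Bounds on Submodular Approximations of Bayesian A-Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Singer parallelize Bayesian A-optimal design by sandwiching its marginal contributions between those of two submodular functions, a property they call *differential submodularity*. In this paper, we determine how good such a sandwich can be. Let $\kappa$ bound the ratio of posterior to prior precision. We first find the exact worst-case differential submodularity parameter, an algebraic function of $\kappa$ asymptotic to $16/\kappa$. We then allow the objective to be replaced by any set function within a factor $D$ of it. For every fixed $D>1$, the best parameter rises to $\Theta(1/\ln\kappa)$, and we find the leading constant. Exact submodularity requires $D=(1+o(1))\ln\kappa/\ln\ln\kappa$ in the worst case, and a log-determinant attains this. Without a bound on $\kappa$, the objective on $n$ experiments can be a factor $\Omega(n^{1/12})$ away from every submodular function. All lower bounds are unconditional and assume nothing about the form of the approximating function.

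## 1 Introduction

In Bayesian A-optimal design, we choose $k$ of $n$ linear experiments to reduce the total posterior variance of a Gaussian parameter. Under an isotropic prior, this reduction is also the *effective dimension* of the chosen experiments, a soft count of the directions they span. The exact dimension of the span is a matroid rank function, so one might expect its soft version to be close to submodular.

**A-optimality is only approximately submodular.** Diminishing returns can fail for this objective. Guarantees for the greedy algorithm therefore rely on the submodularity ratio [DK11, BBKT17, HFWK19] or on bounds for how much a marginal contribution can grow [CR17]. These bounds deteriorate as the experiments become more informative.

**A submodular sandwich enables parallel algorithms.** Monotone submodular functions can be maximized under a cardinality constraint in logarithmically many adaptive rounds [BRS19, EN19]. Qian and Singer [QS19] introduce $\alpha$-differential submodularity to extend this to statistical objectives. They state a $1-e^{-\alpha^2}-\epsilon$ guarantee for their algorithm DASH. For A-optimal design with unit-length stimuli, their value of $\alpha$ is at most $\kappa^{-2}$.

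**Changing the objective can help.** One can also optimize a nearby function with better structure. For example, the D-optimality objective is submodular and lies within a factor $1+\ln\kappa$ of the effective dimension [CLV17]. A limit on the sandwiching approach must therefore cover every nearby function, including those tailored to the instance.

### 1.1 Differentially Submodular Surrogates

We write $F_S(A)=F(S\cup A)-F(S)$.

**Definition 1** ([QS19])**.** A function $F:2^N\to\mathbb R_+$ is *$\alpha$-differentially submodular* if there is a submodular function $h$ such that, for all $S,A\subseteq N$,
$$\alpha\, h_S(A)\le F_S(A)\le h_S(A).$$

The original definition has a second submodular function $g$ with $\alpha h_S(A)\le g_S(A)\le F_S(A)$. Taking $g=\alpha h$ shows that the two forms are equivalent.

**Definition 2.** A function $F$ is a *$D$-surrogate* of $f$ if $f(S)\le F(S)\le D f(S)$ for all $S\subseteq N$. We call $D$ the *distortion*.

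A $\rho$-approximate maximizer of a $D$-surrogate is a $\rho/D$-approximate maximizer of $f$. We ask which pairs $(\alpha,D)$ are achievable for A-optimal design.

### 1.2 Main results

Our main result determines the worst-case trade-off in three regimes. Each row is both an upper and a lower bound, with asymptotics as $\kappa\to\infty$.

| Distortion $D$ | Parameter $\alpha$ | |
|---|---|---|
| $1$ | $256\kappa^3\big/\big(\kappa-1+\sqrt{\kappa^2+14\kappa+1}\big)^4$ | Theorem 4 |
| fixed $D>1$ | $(1+o(1))\,(D-1)\big/\big(\Lambda(D)\ln\kappa\big)$ | Theorem 7 |
| $(1+o(1))\ln\kappa/\ln\ln\kappa$ | $1$ | Theorem 6 |

Here $\Lambda$ is an explicit function defined in Section 3.1. At $\kappa=10$, the first row gives $\alpha>0.70$, while the bound of [QS19] is at most $0.01$. When $\kappa$ is unrestricted, the worst-case distortion of a submodular surrogate is exactly $d$ in dimension $d$. On $n$ experiments it lies between $\Omega(n^{1/12})$ and $\sqrt n$, and we leave this exponent open.

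**Conceptual overview.** The upper bounds all use log-determinants. The lower bounds show that arbitrary submodular functions do no better, even in the leading constant. It follows that the best guarantee obtained by applying the DASH or greedy bound to a surrogate has order $\ln\ln\kappa/\ln\kappa$. This is a limit of the sandwiching approach. It is not a hardness result, and it does not constrain other methods such as convex relaxation.

**Technical overview.** The exact parameter comes from approximating $x^{-2}$ by a Möbius function whose relative error alternates at four points. These points are the interlacing eigenvalues of a matching example in the plane.

The main difficulty is the lower bound for surrogates. A surrogate need not depend only on eigenvalues, and a small change in values can erase any single small violation of submodularity. We therefore accumulate many violations. Replicating one experiment never yields value above $1$. We build a factorial design in which, at each of $L$ replication scales, the experiments split into blocks whose effective dimension grows from almost zero to almost the block size. Submodularity charges this growth to the individual experiments, which forces a value of about $L$ on the replicates of one of them.

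**Paper organization.** Section 2 gives definitions. Section 3 proves the exact bound and states the results for surrogates. Section 4 presents the lower bound construction. The Appendix contains a comparison with feature selection, related work, and the remaining proofs.

## 2 Preliminaries

**The objective.** Let $\mathbf x_a\in\mathbb R^d$, $a\in N$, be the stimuli, forming the columns of $\mathbf X$. Let $\beta^2\mathbf I$ be the prior precision and $\sigma^2$ the noise variance. We rescale the stimuli to $\mathbf v_a=\mathbf x_a/(\sigma\beta)$ and set
$$\mathbf G_S=\sum_{a\in S}\mathbf v_a\mathbf v_a^\top,\qquad \mathbf M_S=\mathbf I+\mathbf G_S,\qquad \phi(t)=\frac t{1+t}.$$
Up to the factor $\beta^{-2}$, the A-optimality objective is
$$f(S)=d-\operatorname{Tr}\mathbf M_S^{-1}=\operatorname{Tr}\phi(\mathbf G_S).$$
An instance is *$\kappa$-bounded* if $\mathbf M_N\preceq\kappa\mathbf I$. The least such $\kappa$ is $1+\|\mathbf X\|^2/(\sigma\beta)^2$. In this notation, the parameter in [QS19, Corollary 9] is $(\|\mathbf X\|^2\kappa)^{-2}$. By the Sherman–Morrison formula, for $a\notin S$,
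$$f_S(a)=\frac{\mathbf v_a^\top\mathbf M_S^{-2}\mathbf v_a}{1+\mathbf v_a^\top\mathbf M_S^{-1}\mathbf v_a}.\tag{1}$$

**Diminishing returns.** For $\alpha\in(0,1]$, a function $F$ is *$\alpha$-DR* if $F_S(a)\ge\alpha F_T(a)$ whenever $S\subseteq T$ and $a\notin T$. Every $\alpha$-differentially submodular function is $\alpha$-DR, since
$$F_S(a)\ge\alpha h_S(a)\ge\alpha h_T(a)\ge\alpha F_T(a).$$
Our lower bounds use only this consequence.

**Spectral functions.** The next lemma reduces the upper bounds to one variable.

**Lemma 3.** *Let $\psi(t)=\lambda\ln(1+ct)+\nu t$ with $\lambda,c>0$ and $\nu\in\mathbb R$. Then $h(S)=\operatorname{Tr}\psi(\mathbf G_S)$ is submodular. If $\chi\ge0$ is Lipschitz and $\alpha\psi'\le\chi'\le\psi'$ almost everywhere on $[0,\kappa-1]$, then $F(S)=\operatorname{Tr}\chi(\mathbf G_S)$ is $\alpha$-differentially submodular on every $\kappa$-bounded instance.*

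*Proof.* For $a\notin S$,
$$h_S(a)=\lambda\ln\big(1+c\,\mathbf v_a^\top(\mathbf I+c\mathbf G_S)^{-1}\mathbf v_a\big)+\nu\|\mathbf v_a\|^2,$$
which is nonincreasing in $S$. The functions $\psi-\chi$ and $\chi-\alpha\psi$ are nondecreasing, and each ordered eigenvalue of $\mathbf G_S$ is nondecreasing in $S$. Hence $h-F$ and $F-\alpha h$ are monotone set functions, which is the claim. ∎

## 3 A-Optimal Design Has an Exact Differential Submodularity Parameter

For $\kappa>1$, define
$$q=\frac{\kappa-1+\sqrt{\kappa^2+14\kappa+1}}4,\qquad p=\frac{2q+1}{q+2},\qquad \alpha_\star(\kappa)=\frac{\kappa^3}{q^4}.$$
The number $q$ exceeds $1$ and solves $q(2q+1)=\kappa(q+2)$. Thus $pq=\kappa$ and $1<p<q<\kappa$. Since $\alpha_\star=p^4/\kappa$ and $p\to2$ as $\kappa\to\infty$, we have $\alpha_\star\sim16/\kappa$.

**Theorem 4.** *On every $\kappa$-bounded instance, $f$ is $\alpha_\star(\kappa)$-differentially submodular. For every $\alpha>\alpha_\star(\kappa)$, there is a $\kappa$-bounded instance in $\mathbb R^2$, with stimuli of equal length, on which $f$ is not $\alpha$-DR.*

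*Proof.* We first construct the sandwich. Set
$$b=2q+1=\kappa+2p,\qquad c=\frac q{q+2},\qquad u=q(q+2),\qquad \ell=p^2+2p\kappa=p^3(q+2).$$
Then $uc=q^2$, $\ell c=p^2\kappa$ and $\ell/u=\alpha_\star$. Comparing coefficients gives
$$x^2(b-x)-\ell(x-c)=(x-p)^2(\kappa-x),$$
$$u(x-c)-x^2(b-x)=(x-q)^2(x-1).$$
Let $\omega(x)=\frac{b-x}{x-c}=\frac{b-c}{x-c}-1$. Since $c<1$, the two identities imply
$$\ell\le x^2\omega(x)\le u\qquad\text{for }x\in[1,\kappa].\tag{2}$$
The lower bound is attained at $x=p,\kappa$ and the upper bound at $x=1,q$. Define
$$\psi(t)=\frac1\ell\Big[(b-c)\ln\Big(1+\frac t{1-c}\Big)-t\Big].$$
Then $\psi'(t)=\omega(1+t)/\ell$, while $\phi'(t)=(1+t)^{-2}$. By (2), $\alpha_\star\psi'\le\phi'\le\psi'$ on $[0,\kappa-1]$, and Lemma 3 proves the first claim.

We now construct the example. Let $\mathbf P=\operatorname{diag}(1,q)$ and $\mathbf Q=\mathbf P+\mathbf w\mathbf w^\top$, where
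$$w_1^2=\frac{(p-1)(\kappa-1)}{q-1},\qquad w_2^2=\frac{(q-p)(\kappa-q)}{q-1}.$$
The characteristic polynomial of $\mathbf Q$ is $(x-1)(x-q)-w_1^2(x-q)-w_2^2(x-1)$. It is monic and agrees with $(x-p)(x-\kappa)$ at $x=1$ and $x=q$. Hence $\mathbf Q$ has eigenvalues $p$ and $\kappa$. The equality cases of (2) give
$$\omega(\mathbf P)=u\mathbf P^{-2},\qquad \omega(\mathbf Q)=\ell\mathbf Q^{-2}.$$
The matrix
$$\omega(\mathbf P)-\omega(\mathbf Q)=(b-c)\big[(\mathbf P-c\mathbf I)^{-1}-(\mathbf Q-c\mathbf I)^{-1}\big]$$
has rank one. A unit vector $\mathbf y$ in its kernel therefore satisfies $\mathbf y^\top\mathbf P^{-2}\mathbf y=\alpha_\star\,\mathbf y^\top\mathbf Q^{-2}\mathbf y$.

For small $\epsilon>0$, put $\eta=\epsilon(\kappa-1)$. The ground set is $T\cup\{a\}$, where:

- $S$ consists of $\lfloor(1-\epsilon)(q-1)/\eta\rfloor$ copies of $\sqrt\eta\,\mathbf e_2$;
- $T$ consists of $S$ and $\lfloor(1-\epsilon)\|\mathbf w\|^2/\eta\rfloor$ copies of $\sqrt\eta\,\mathbf w/\|\mathbf w\|$;
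- $\mathbf v_a=\sqrt\eta\,\mathbf y$.

Since $\mathbf G_T\preceq(1-\epsilon)(\mathbf Q-\mathbf I)$, we have $\|\mathbf G_N\|\le(1-\epsilon)(\kappa-1)+\eta=\kappa-1$. As $\epsilon\to0$, we have $\mathbf M_S\to\mathbf P$ and $\mathbf M_T\to\mathbf Q$. By (1), $f_S(a)/f_T(a)\to\alpha_\star$. ∎

**Remark 5.** In this example, convexity of $\operatorname{Tr}\mathbf M^{-1}$ and (1) give, for any disjoint sets $S'$ and $A$,
$$f_{S'}(A)\le\sum_{a\in A}\mathbf v_a^\top\mathbf M_{S'}^{-2}\mathbf v_a\le(1+\eta)\sum_{a\in A}f_{S'}(a),$$
as in [HFWK19]. So the submodularity ratio tends to $1$, however large $\kappa$ is. The true submodularity ratio therefore does not control differential submodularity.

### 3.1 Bounds for surrogates and diversity terms

We now allow distortion. The main lower bounds are proved in Section 4, and the other parts in Appendix C.

**Theorem 6.**

*(a) Every $\kappa$-bounded instance has a monotone submodular surrogate of distortion $(1+o(1))\ln\kappa/\ln\ln\kappa$. On some $\kappa$-bounded instance, every $\alpha$-DR $D$-surrogate satisfies*
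$$\frac D\alpha\ge(1-o(1))\frac{\ln\kappa}{\ln\ln\kappa}.$$
*The $o(1)$ terms depend only on $\kappa$.*

*(b) Every instance with $n$ stimuli has a submodular $\sqrt n$-surrogate. Some instances with at most $n$ stimuli, all of equal length, require distortion $\Omega(n^{1/12})$.*

*(c) Every instance in $\mathbb R^d$ has a submodular $d$-surrogate. No smaller constant works for all instances in $\mathbb R^d$.*

For constant distortion, define
$$\Lambda(D)=\sup_{0<t_1<t_2}\frac{\phi(t_2)-D\phi(t_1)}{\ln(t_2/t_1)}.$$
For $D\ge1$ we have $0<\Lambda(D)\le\Lambda(1)=\max_t t\phi'(t)=1/4$. As a supremum of affine functions, $\Lambda$ is convex, and hence continuous on $(1,\infty)$.

**Theorem 7.** *Fix $D>1$. Let $\alpha(\kappa,D)$ be the supremum of those $\alpha$ for which every $\kappa$-bounded instance has an $\alpha$-differentially submodular $D$-surrogate. Then*
$$\alpha(\kappa,D)=(1+o(1))\frac{D-1}{\Lambda(D)\ln\kappa}.$$
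*The same formula holds for $\alpha$-DR surrogates.*

Qian and Singer also consider objectives $f+R$ with a submodular diversity term $R$. A small, suitably chosen term improves the dependence on $\kappa$ exponentially.

**Corollary 8.** *Fix $\epsilon>0$. Every $\kappa$-bounded instance has a monotone submodular $R$ with $0\le R\le\epsilon f$ such that $f+R$ is $\frac{(4-o(1))\epsilon}{\ln\kappa}$-differentially submodular. The constant $4$ is optimal, even among all monotone $R$ with $0\le R\le\epsilon f$.*

Finally, we translate Theorem 6 into approximation guarantees. For fixed $\epsilon>0$, a monotone submodular function can be maximized under a cardinality constraint to within $1-1/e-\epsilon$, in expectation, in $O(\log n)$ adaptive rounds [BRS19, EN19]. The two halves of Theorem 6(a) then give the following.

**Corollary 9.** *Optimizing a submodular surrogate gives a $(1-1/e-\epsilon-o(1))\frac{\ln\ln\kappa}{\ln\kappa}$ approximation for A-optimal design in $O(\log n)$ rounds. On some instance, every guarantee of the form $\rho(\alpha)/D$ with $\rho(\alpha)\le\alpha$ is at most $(1+o(1))\frac{\ln\ln\kappa}{\ln\kappa}$, whichever $\alpha$-DR $D$-surrogate is used.*

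This covers the DASH bound $\rho(\alpha)=1-e^{-\alpha^2}$ and the greedy bound $\rho(\alpha)=1-e^{-\alpha}$.

## 4 The Construction

**Construction overview.** A *replication instance* is specified by vectors $\mathbf u_z$, indexed by a finite set $Z$, and scales $0=m_{-1}<m_0<\dots<m_L$. Its ground set is $N=Z\times\{0,\dots,L\}$, with
$$\mathbf v_{(z,j)}=\sqrt{m_j-m_{j-1}}\;\mathbf u_z.$$
For $B\subseteq Z$, let $B^j=B\times\{0,\dots,j\}$. Then
$$\mathbf G_{B^j}=m_j\sum_{z\in B}\mathbf u_z\mathbf u_z^\top,$$
so choosing $B^j$ amounts to running each experiment in $B$ a total of $m_j$ times. We will use a different partition of $Z$ at each scale.

**Construction analysis.** The first lemma bounds the total growth of a surrogate over all blocks and scales.

**Lemma 10.** *Let $\mathcal P_1,\dots,\mathcal P_L$ be partitions of $Z$, and let $F$ be an $\alpha$-DR $D$-surrogate on a replication instance. Then*
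$$\frac\alpha{|Z|}\sum_{j=1}^L\sum_{B\in\mathcal P_j}\big(F(B^j)-F(B^{j-1})\big)\le D-\min_{z\in Z}\phi\big(m_0\|\mathbf u_z\|^2\big).$$

*Proof.* Add the elements $(z,j)$, $z\in B$, to $B^{j-1}$ one at a time. Each $(z,j)$ is added to a superset of $\{z\}^{j-1}$, so
$$\alpha\big(F(B^j)-F(B^{j-1})\big)\le\sum_{z\in B}\big(F(\{z\}^j)-F(\{z\}^{j-1})\big).$$
Sum over $B\in\mathcal P_j$ and over $j$. The right side telescopes to $\sum_{z\in Z}\big(F(\{z\}^L)-F(\{z\}^0)\big)$. The matrix $\mathbf G_{\{z\}^L}$ has rank at most one, so $F(\{z\}^L)\le Df(\{z\}^L)\le D$. Finally, $F(\{z\}^0)\ge f(\{z\}^0)=\phi(m_0\|\mathbf u_z\|^2)$. ∎

The second lemma makes the blocks grow at every scale, using only polynomially many vectors.

**Lemma 11.** *For all $0<t_1<t_2$ and integers $L\ge2$, there is a replication instance with unit vectors $\mathbf u_z$ and integer scales such that*
$$m_0\ge t_2L,\qquad |N|\le4L^{12},\qquad \operatorname{Tr}\mathbf G_N\le2(t_2+2)L^{12}(t_2/t_1)^L.\tag{3}$$
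*Moreover, there are partitions $\mathcal P_j$ of $Z$ and numbers $\delta_j\ge0$ with $\sum_{j=1}^L\delta_j\le L^{-1/10}$ such that, for all $j\in[L]$ and $B\in\mathcal P_j$,*
$$f(B^j)\ge|B|\,\phi(t_2),\qquad f(B^{j-1})\le|B|\big(\phi(t_1)+\delta_j\big).$$

*Proof.* We first choose a set system. Let $s=\lceil11\log_2L\rceil$ and $Z=\{0,1\}^s$, so that $|Z|\le2L^{11}$. For sets $I_0,\dots,I_L\subseteq[s]$ and $j\in[L]$, put
$$\delta_j=\sum_{i\in\{0,\dots,L\}\setminus\{j\}}2^{-|I_j\setminus I_i|}.$$
If the sets are independent and uniformly random, each coordinate lies in $I_j\setminus I_i$ with probability $1/4$. Each term then has expectation $(7/8)^s$. Since $(8/7)^{11}>2^{2.1}$,
$$\mathbb E\sum_{j=1}^L\delta_j=L^2(7/8)^s\le L^{-1/10}.$$
Fix sets for which the sum is at most $L^{-1/10}$.

Next we choose the scales. Let $m_0=\lceil t_2L\rceil$ and $m_j=\lceil(t_2/t_1)m_{j-1}\rceil$. By induction, $m_j\le(t_2/t_1)^j(m_0+j)$, so $m_L\le(t_2+2)L(t_2/t_1)^L$. Define weights $w_j=t_2/m_j\le1/L$ for $j\in[L]$, and $w_0=1-\sum_{j\ge1}w_j\ge0$. For $j\in[L]$,
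$$m_jw_j=t_2,\qquad m_{j-1}w_j\le t_1.\tag{4}$$

We now define the vectors. Take orthonormal vectors $\mathbf e_{i,y}$ for $0\le i\le L$ and $y\in\{0,1\}^{I_i}$, and set
$$\mathbf u_z=\sum_{i=0}^L\sqrt{w_i}\;\mathbf e_{i,\,z|_{I_i}}.$$
This is a factorial experiment with $s$ binary factors and one random effect for each group $I_i$. Each $\mathbf u_z$ is a unit vector, so $\operatorname{Tr}\mathbf G_N=|Z|m_L$. Together with $|N|=|Z|(L+1)$, this gives (3).

Let $\mathcal P_j$ consist of the subcubes obtained by fixing all coordinates outside $I_j$. For $B\in\mathcal P_j$, the Gram matrix of $(\mathbf u_z)_{z\in B}$ is
$$\mathbf K=\sum_{i=0}^Lw_i\mathbf K_i,\qquad \mathbf K_i(z,z')=\mathbb 1\big[z|_{I_i}=z'|_{I_i}\big].$$
Each $\mathbf K_i$ is positive semidefinite. Its rank is the number of values that $z|_{I_i}$ takes on $B$, namely
$$2^{|I_i\cap I_j|}=|B|\,2^{-|I_j\setminus I_i|}.$$
Also $\mathbf K_j=\mathbf I$, because $z|_{I_j}$ determines $z$ within $B$. So $\mathbf K-w_j\mathbf I$ is positive semidefinite of rank at most $\delta_j|B|$. Thus all $|B|$ eigenvalues of $\mathbf K$ are at least $w_j$, and at most $\delta_j|B|$ of them exceed $w_j$.

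Since $f(B^i)=\operatorname{Tr}\phi(m_i\mathbf K)$ for every $i$ and $\phi\le1$, both bounds follow from (4). ∎

Every $D$-surrogate satisfies $F(B^j)-F(B^{j-1})\ge f(B^j)-Df(B^{j-1})$. Combining the two lemmas, every $\alpha$-DR $D$-surrogate on this instance therefore satisfies
$$\alpha\Big(L\big(\phi(t_2)-D\phi(t_1)\big)-DL^{-1/10}\Big)\le D-\phi(t_2L).\tag{5}$$

*Proof of the lower bound in Theorem 6(a).* For $L\ge3$, take $t_2=\ln L$ and $t_1=1/(L\ln L)$. Using $\phi(t_1)\le t_1$ and $\alpha\le1$ in (5) gives
$$\alpha L\,\phi(\ln L)\le D\Big(1+\frac1{\ln L}+L^{-1/10}\Big).$$
Hence $D/\alpha\ge(1-o(1))L$. The logarithm of the trace bound in (3) is $(1+o(1))L\ln L$. The instance is therefore $\kappa$-bounded for some $L=(1-o(1))\ln\kappa/\ln\ln\kappa$. ∎

*Proof of the lower bound in Theorem 6(b).* The same instance has at most $4L^{12}$ stimuli and requires distortion $(1-o(1))L$. To equalize lengths, fix $\tau\ge\max_a\|\mathbf v_a\|^2$, add a coordinate, and replace each $\mathbf v_a$ by the pair
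$$\Big(\sqrt{\tau-\|\mathbf v_a\|^2/2},\ \pm\mathbf v_a/\sqrt2\Big).$$
The two outer products sum to a block diagonal matrix whose blocks are a scalar and $\mathbf v_a\mathbf v_a^\top$. On unions of pairs, the new objective thus lies between $f$ and $f+1$.

Since $\|\mathbf v_a\|^2\ge1$, nonempty sets have $f\ge1/2$, and so $f+1\le3f$. A submodular $D$-surrogate of the new objective therefore restricts to a submodular $3D$-surrogate of $f$. This gives $D=\Omega(L)$ with at most $8L^{12}$ stimuli. ∎

*Proof of optimality in Theorem 7 and Corollary 8.* Fix $t_1<t_2$ with $\phi(t_2)>D\phi(t_1)$. By (3), the instance is $\kappa$-bounded for some $L=(1-o(1))\ln\kappa/\ln(t_2/t_1)$. Since $\phi(t_2L)\to1$, inequality (5) gives
$$\alpha\le(1+o(1))\,\frac{D-1}{\ln\kappa}\cdot\frac{\ln(t_2/t_1)}{\phi(t_2)-D\phi(t_1)}.$$
The last factor can be chosen arbitrarily close to $1/\Lambda(D)$.

For Corollary 8, let $F=f+R$ and $D=1+\epsilon$. Monotonicity of $R$ gives $F(B^j)-F(B^{j-1})\ge f(B^j)-f(B^{j-1})$. So (5) holds with $D$ replaced by $1$ on its left side. The same argument applies with $\Lambda(1)=1/4$ in place of $\Lambda(D)$. ∎

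**Remark 12.** The scales are integers, so each element $(z,j)$ can be split into $m_j-m_{j-1}$ copies of $\mathbf u_z$. Restricting a surrogate to unions of these groups preserves $D$. It also preserves the $\alpha$-DR property, by summing the defining inequality along a group. The split instance has exactly $\operatorname{Tr}\mathbf G_N$ stimuli. Conversely, any $n$ unit vectors form an $(n+1)$-bounded instance. Hence, for at most $n$ unit-length stimuli with $\sigma=\beta=1$, Theorem 6(a), Theorem 7 and Corollary 8 hold with $n$ in place of $\kappa$.

## References

- [BBD26] J. Bilmes, G. Bhatt, A. Das. How much is a dataset worth? Scaling laws, the Vendi score, and matrix spectral functions. arXiv:2605.29448, 2026.
- [BBKT17] A. Bian, J. Buhmann, A. Krause, S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. ICML 2017.
- [BDF+12] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. SODA 2012.
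- [BRS19] E. Balkanski, A. Rubinstein, Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. SODA 2019.
- [CLV17] D. Calandriello, A. Lazaric, M. Valko. Second-order kernel online convex optimization with adaptive sketching. ICML 2017.
- [CR17] L. Chamon, A. Ribeiro. Approximate supermodularity bounds for experimental design. NeurIPS 2017.
- [DDS+13] N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.
- [DK08] A. Das, D. Kempe. Algorithms for subset selection in linear regression. STOC 2008.
- [DK11] A. Das, D. Kempe. Submodular meets spectral. ICML 2011.
- [EN19] A. Ene, H. Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. SODA 2019.
- [FG13] S. Friedland, S. Gaubert. Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. Linear Algebra Appl., 2013.
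- [FINS97] M. Fujii, S. Izumino, R. Nakamoto, Y. Seo. Operator inequalities related to Cauchy–Schwarz and Hölder–McCarthy inequalities. Nihonkai Math. J., 1997.
- [GHIM09] M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. SODA 2009.
- [HFWK19] C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity. ICML 2019.
- [HS16] T. Horel, Y. Singer. Maximization of approximately submodular functions. NeurIPS 2016.
- [LLN06] B. Lehmann, D. Lehmann, N. Nisan. Combinatorial auctions with decreasing marginal utilities. Games Econ. Behav., 2006.
- [NW94] N. Nisan, A. Wigderson. Hardness vs randomness. J. Comput. Syst. Sci., 1994.
- [QS19] S. Qian, Y. Singer. Fast parallel algorithms for statistical subset selection problems. NeurIPS 2019.
- [Sag13] G. Sagnol. Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental designs. Discrete Appl. Math., 2013.

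## A Examples from Feature Selection

Two elementary examples show that regression behaves differently. In this appendix, $\mathbf C=\mathbf X^\top\mathbf X$, $\mathbf b=\mathbf X^\top\mathbf y$, $f(S)=\mathbf b_S^\top\mathbf C_S^{-1}\mathbf b_S$, and $\kappa$ is the condition number of $\mathbf C$.

### A.1 Without distortion, no sandwich exists

Take $\mathbf x_1=(1,0)$, $\mathbf x_2=(\cos\theta,\sin\theta)$ and $\mathbf y=(0,1)$, with $0<\theta<\pi/2$. Every $\kappa>1$ arises this way. The first feature is a suppressor variable [DK08]: $f_\emptyset(1)=0$, while $f_{\{2\}}(1)=\cos^2\theta>0$. So $f$ is not $\alpha$-DR for any $\alpha>0$.

Thus [QS19, Corollary 7] does not hold under Definition 1 read literally. The argument there compares $f_S(A)$ with $\sum_{a\in A}f_S(a)$, which is a different modular function for each $S$. Our lower bounds do not concern that $S$-dependent comparison. For A-optimal design with unit-length stimuli, Theorem 4 supplies a single function $h$ and confirms the bound on $f$ in [QS19, Corollary 9].

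### A.2 Submodular surrogates need distortion $\kappa$

The modular function $\|\mathbf b_S\|^2/\lambda_{\min}(\mathbf C)$ is always a $\kappa$-surrogate (compare [DK11]). For the converse, take
$$\mathbf C=\kappa\mathbf I-\tfrac{\kappa-1}n\mathbf 1\mathbf 1^\top,\qquad \mathbf X=\mathbf C^{1/2},\qquad \mathbf y=\mathbf 1.$$
Then $\mathbf b=\mathbf 1$, $f(N)=n$ and $f(\{a\})=1/(\kappa-\frac{\kappa-1}n)$. An $\alpha$-DR $D$-surrogate satisfies $\alpha F(N)\le\sum_aF(\{a\})$. Hence $D/\alpha\ge\kappa-\frac{\kappa-1}n$, which tends to $\kappa$.

## B Related Notions and Earlier Bounds

Approximate diminishing returns goes back to Lehmann, Lehmann and Nisan [LLN06]. For A-optimal design, Chamon and Ribeiro [CR17] show, in our notation, that $f_S(a)\ge f_T(a)/(1+|S|\max_e\|\mathbf v_e\|^2)$. Bilmes, Bhatt and Das [BBD26] derive DR bounds for spectral functions from approximate matrix monotonicity.

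Fujii et al. [FINS97] show that squaring preserves the order of positive matrices up to the Kantorovich factor $(1+\kappa)^2/(4\kappa)$ when one matrix has condition number at most $\kappa$. This corresponds to a DR bound of about $4/\kappa$. Theorem 4 uses the fact that both spectra lie in the same interval, and it gives a global sandwich and a matching example.

The submodularity in Lemma 3 is classical. Sagnol [Sag13] and Friedland and Gaubert [FG13] extend it to spectral functions whose derivative is operator antitone. The comparison $f(S)\le\ln\det\mathbf M_S\le(1+\ln\kappa)f(S)$ is standard in kernel learning [CLV17]. Our upper bound in Theorem 6(a) sharpens it by weakening the prior in the log-determinant.

Approximation in value by a submodular function is the notion of Horel and Singer [HS16]. Approximating one class of set functions by another is studied in [GHIM09, BDF+12, DDS+13]. We know of no earlier unbounded lower bound on this distortion for A-optimal design with an isotropic prior. The sets $I_j$ in Lemma 11 are used in the spirit of the designs of Nisan and Wigderson [NW94].

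## C Missing Proofs from Section 3

### C.1 Upper bound in Theorem 6(a)

For $c>0$ and $0<t\le\kappa$, we claim
$$\ln(1+c)\le\frac{\ln(1+ct)}{\phi(t)}=\ln(1+ct)+\frac{\ln(1+ct)}t\le\ln(1+c\kappa)+c.$$
The right inequality uses $\ln(1+ct)\le ct$. For the left inequality, the first summand suffices when $t\ge1$. The second suffices when $t\le1$, by concavity.

Thus $F(S)=\ln\det(\mathbf I+c\mathbf G_S)/\ln(1+c)$ is a monotone submodular surrogate of distortion
$$\frac{\ln(1+c\kappa)+c}{\ln(1+c)}.$$
Taking $c=\ln\kappa/\ln\ln\kappa$ proves the bound. ∎

### C.2 Upper bound in Theorem 6(b)

We use the ellipsoid argument of [GHIM09, BDF+12]. Discard any zero stimuli. For $S\subseteq N$, define $\mathbf p^S\in\mathbb R_+^n$ by $p^S_a=\mathbf v_a^\top\mathbf M_S^{-1}\mathbf v_a$ for $a\in S$, and $p^S_a=0$ otherwise. Then $\langle\mathbf p^S,\mathbf 1_S\rangle=f(S)$. Since $\mathbf M_S^{-1}\preceq\mathbf M_{S\cap T}^{-1}$, we also have
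$$\langle\mathbf p^S,\mathbf 1_T\rangle\le f(S\cap T)\le f(T).$$

Let $K$ be the convex hull of all coordinate sign changes of these vectors. Its support function at $\mathbf 1_T$ equals $f(T)$. By John's theorem, the maximum-volume ellipsoid $E\subseteq K$ satisfies $K\subseteq\sqrt nE$. It is unique, hence invariant under sign changes and axis-aligned. Its support function at $\mathbf 1_T$ is therefore $(\sum_{a\in T}c_a)^{1/2}$ for some $c_a>0$. So $F(T)=(n\sum_{a\in T}c_a)^{1/2}$ is a submodular $\sqrt n$-surrogate. ∎

### C.3 Proof of Theorem 6(c)

The function $F(S)=d\,\phi(\operatorname{Tr}\mathbf G_S/d)$ is a concave function of a nonnegative modular function, so it is submodular. Jensen's inequality and the subadditivity of $\phi$ give
$$f(S)\le F(S)\le d\,\phi(\operatorname{Tr}\mathbf G_S)\le d\,f(S).$$

For the lower bound, let $0<\epsilon<1$ and take the replication instance in $\mathbb R^d$ with
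$$Z=[d]^L,\qquad \mathbf u_z=\sum_{j=1}^L\epsilon^j\mathbf e_{z_j},\qquad m_j=\epsilon^{-2j-1}\quad(0\le j\le L).$$
The blocks of $\mathcal P_j$ fix every coordinate except $z_j$. The $d$ vectors of a block $B$ are the columns of $\mathbf U=\epsilon^j\mathbf I+\mathbf y\mathbf 1^\top$, for some entrywise nonnegative $\mathbf y$.

All singular values of $\mathbf U$ except the largest are at most $\epsilon^j$. Hence $f(B^{j-1})\le1+d\epsilon$. On the other hand,
$$\mathbf U^{-1}=\epsilon^{-j}\Big(\mathbf I-\frac{\mathbf y\mathbf 1^\top}{\epsilon^j+\mathbf 1^\top\mathbf y}\Big)$$
has norm at most $\epsilon^{-j}(1+\sqrt d)$. Hence $f(B^j)\ge d\theta$, where $\theta=\phi\big(\epsilon^{-1}(1+\sqrt d)^{-2}\big)$.

Lemma 10 with $\alpha=1$ gives $\frac Ld\big(d\theta-D(1+d\epsilon)\big)\le D$, that is,
$$D\ge\frac{d\theta}{1+d\epsilon+d/L}.$$
This tends to $d$ as $\epsilon\to0$ and $L\to\infty$. ∎

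### C.4 The surrogates in Theorem 7 and Corollary 8

Fix $D'\in(1,D)$, let $\Lambda'=\Lambda(D')$, and fix $\lambda>\Lambda'$. We first flatten $\phi$ on the logarithmic scale. Define
$$\chi_0(t)=\sup_{r\ge1}\big[\phi(rt)-\Lambda'\ln r\big].$$
Taking $r=1$ gives $\chi_0\ge\phi$. The definition of $\Lambda'$ and the bound $\phi\le1$ give $\chi_0\le\min\{1,D'\phi\}$.

Terms with $r>C:=e^{1/\Lambda'}$ are negative and can be dropped from the supremum. Hence $\chi_0$ is nondecreasing and $C$-Lipschitz. For $t'>t>0$, replacing $r$ by $rt'/t$ shows that $\chi_0(t')\le\chi_0(t)+\Lambda'\ln(t'/t)$. In summary,
$$\phi\le\chi_0\le\min\{1,D'\phi\},\qquad 0\le\chi_0'(t)\le\min\{C,\Lambda'/t\}\ \text{ almost everywhere}.\tag{6}$$

Next we add a small log-determinant. Let $c=C/(\lambda-\Lambda')$ and $\psi(t)=\lambda\ln(1+ct)$. By (6),
$$(t+1/c)\,\chi_0'(t)\le\Lambda'+C/c=\lambda,$$
so $0\le\chi_0'\le\psi'$. Set
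$$\mu=\frac{D'-1}{\psi(\kappa)},\qquad \chi=\chi_0+\mu\psi,\qquad F(S)=\operatorname{Tr}\chi(\mathbf G_S).$$
Then $\mu\psi'\le\chi'\le(1+\mu)\psi'$. By Lemma 3 applied to $(1+\mu)\psi$, the function $F$ is differentially submodular with parameter
$$\frac\mu{1+\mu}=(1-o(1))\frac{D'-1}{\lambda\ln\kappa}.$$

It remains to check that $\phi\le\chi\le D\phi$ on $[0,\kappa]$. The left inequality follows from (6). For the right one, let $t_0=D'/(D-D')$.

- If $t_0\le t\le\kappa$, then $\chi(t)\le1+\mu\psi(\kappa)=D'\le D\phi(t)$.
- If $t\le t_0$, then $\mu\psi(t)\le\mu\lambda c(1+t_0)\phi(t)$. Since $\mu\to0$, this is at most $(D-D')\phi(t)$ for large $\kappa$. Adding $\chi_0\le D'\phi$ gives the claim.

Thus $F$ is a $D$-surrogate for large $\kappa$, and
$$\liminf_{\kappa\to\infty}\alpha(\kappa,D)\ln\kappa\ge\frac{D'-1}\lambda.$$
Let $\lambda\downarrow\Lambda(D')$ and then $D'\uparrow D$. Continuity of $\Lambda$ completes the proof of Theorem 7.

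For Corollary 8, note that the argument used $\chi_0$ only through (6). The function $\chi_0=\phi$ satisfies (6) with $C=1$ and $\Lambda'=1/4$. With this choice and $D=1+\epsilon$, the surrogate is $f+R$, where
$$R(S)=\mu\lambda\ln\det(\mathbf I+c\mathbf G_S)$$
is monotone submodular and $0\le R\le\epsilon f$. The same limits give the parameter $(4-o(1))\epsilon/\ln\kappa$. ∎
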